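# TIES WORTH A SQUARE ROOT IN QUANTUM SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing a bounded submodular function on $n$ elements to fixed accuracy takes about $n$ exact values or $n^2$ noisy duels. We show that quantum access takes the square root of both counts. For every real-valued submodular function of range at most one, error $\varepsilon$ is attainable with $(\sqrt n+\sigma n)\,\mathrm{poly}(\log n,1/\varepsilon)$ coherent evaluations of noise level $\sigma\in[0,1]$, or with $n\,\mathrm{poly}(\log n,1/\varepsilon)$ coherent sigmoid duels. Lower bounds match the dependence on $n$ at every noise level, up to logarithms. The algorithm cannot rely on the canonical Shapley direction, which costs $\Omega(n)$ quantum queries even with exact values and a complete tie. It builds a different direction inside each tie block. The main tool is a Zeno filter that collects the elements of small marginal value while keeping the expensive ones out. It needs neither integrality nor a gap between marginals.

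## 1 INTRODUCTION

A learner that chooses a set often gets its feedback from a program. A simulator scores a candidate, or a preference model decides between two. When the objective is submodular, the number of calls needed for fixed accuracy is known. It is nearly linear in the dimension for exact values (Axelrod et al., 2020) and quadratic for duels (Anonymous, 2026). A program can also be run on a superposition of candidates, and the classical lower bounds then no longer apply.

The quadratic bound for duels suggests how to use this access. Its algorithm rounds the iterate to create ties and estimates the Shapley vector of each tie block, with every query informing a whole block. A quantum query can likewise report on many marginal values together. The obstacle is that a few elements may carry large marginals and hide everything behind them. Because of this, the Shapley vector can encode $n$ bits that are readable only one at a time. Must an optimizer pay for these bits, or is there a cheaper direction that serves as well?

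We construct a cheaper direction and show that its cost is optimal in the dimension. The table gives the query counts for a fixed small error and a fixed link, omitting logarithms.

| Feedback | Classical | Quantum (Theorems 11 and 12) |
|---|---|---|
| Exact values | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Values with noise $\sigma$ | $\Omega(n+\sigma^2n^2)$ | $\Theta(\sqrt n+\sigma n)$ |
| Sigmoid duels | $\Theta(n^2)$ | $\Theta(n)$ |

**Contributions.**

- **The price of a threshold.** All $n$ marginals of a monotone submodular function can be compared with a threshold in about $\sqrt n$ queries, provided we may first condition on a cheap set.
- **Minimization through ties.** We reduce general submodular minimization to $\mathrm{poly}(\log n,1/\varepsilon)$ such threshold problems. The key step splits each tie block into two pieces that are monotone up to a known modular term.
- **One law for all noise levels.** The same algorithm attains all three rows of the table. In particular, noise up to $n^{-1/2}$ leaves the dependence on $n$ unchanged.

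The polynomial in $1/\varepsilon$ has large degree, which we do not optimize. The result determines the dependence on dimension and noise, and leaves the sharp dependence on accuracy open.

## 2 BACKGROUND

**Classical values and duels.** Axelrod et al. (2020) reach error $\varepsilon$ with $\widetilde O(n/\varepsilon^2)$ exact values. Ito (2019) studied noisy values, and Sho & Ito (2026) introduced the dueling model. Anonymous (2026) determined how ties govern the cost of the canonical subgradient, and placed the duel complexity between $n^2/\varepsilon^2$ and $n^2/\varepsilon^3$. We take from that paper the separation of sensing from optimization, and the use of rounding to keep the number of tie blocks small.

**Quantum submodular optimization.** Hamoudi et al. (2019) gave an $\widetilde O(n^{5/4}/\varepsilon^{5/2})$ quantum minimizer, using superpositions of prefixes of one order. The classical bound above is better, and they asked whether $\Omega(n/\varepsilon^2)$ is a quantum lower bound. Theorem 11 rules this out when arbitrary sets can be superposed. In that model, Lee et al. (2021) solved connectivity with polylogarithmically many cut queries, and Jiang et al. (2026) obtained large speedups for submodular *maximization*. Jiang et al. read all marginals at a random set from the local coherences of one phase experiment, in the tradition of Jordan (2005). Lemma 2(a) below is a version of their idea.

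**Group testing.** Learning a hidden set $A$ from the values $\mathbf 1\{S\cap A\ne\varnothing\}$ takes $\Theta(\sqrt n)$ quantum queries (Ambainis & Montanaro, 2014; Belovs, 2015). There, elements outside $A$ have no effect on the oracle. For us every element may matter, and marginals may occur at every scale. Our filter uses the Zeno mechanism of Kwiat et al. (1995), with a new potential function that handles these interactions.

## 3 SETTING

Let $F:2^{[n]}\to\mathbb R$ be submodular, with $F(\varnothing)=0$ and $\max F-\min F\le1$. We seek $\widehat S$ with $\mathbb EF(\widehat S)\le F^\star+\varepsilon$, where $F^\star=\min F$.

For a set function $h$, write
$$\partial_ih(S)=h(S\cup\{i\})-h(S\setminus\{i\}),\qquad h(U\mid C)=h(U\cup C)-h(C).$$
Submodularity says that each $\partial_ih$ is nonincreasing. A *polymatroid* is a nondecreasing submodular function that vanishes at $\varnothing$. The random set $S_p$ keeps each element of $S$ independently with probability $p$. For a vector $v$, put $v(S)=\sum_{i\in S}v_i$.

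Let $f$ be the Lovász extension of $F$, and $\widehat h$ that of $h$. We use the following standard facts (Bach, 2013). The value $\widehat h(x)$ is the maximum of $\langle g,x\rangle$ over greedy vectors $g$, attained by any order that sorts $x$ decreasingly. Rounding $x\in[0,1]^n$ at a uniform threshold preserves this value in expectation. Greedy vectors of $F$ satisfy $|g(S)|\le1$ for all $S$, so $\|g\|_1\le2$.

**Oracles.** A *coherent evaluation with noise $\sigma$* is a unitary $\sum_S|S\rangle\langle S|\otimes O_S$. Applying $O_S$ to a blank state and measuring its output register gives a number $Y$ with $\mathbb EY=F(S)$ and $|Y-F(S)|\le\sigma$. The usual quantum value oracle has $\sigma=0$. A *coherent duel* is defined in the same way on pairs $(A,B)$, with $Y\in\{\pm1\}$ and
$$\Pr(Y=1)=\big(1+e^{-b(F(A)-F(B))}\big)^{-1}.$$
Inverse and controlled queries are allowed. The algorithm knows $\sigma$ or $b$ and must work for every such unitary.

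**Pulses.** A *pulse of resolution $a$* draws $\xi$ from the density $(1-\cos a\xi)/(\pi a\xi^2)$ and applies $|S\rangle\mapsto e^{\mathrm i\xi F(S)}|S\rangle$. This law satisfies
$$\mathbb Ee^{\mathrm i\xi x}=(1-|x|/a)_+.$$
The *strength* of the pulse is $1/a$. Our algorithm accesses $F$ only through pulses. Every auxiliary function will have the form $U\mapsto F(P\triangle U)+v(U)+\text{const}$ with $P,v$ known, so a pulse for it costs one pulse for $F$.

**Conventions.** By adding dummy elements, assume $1/n\le\varepsilon\le1/2$. Let $c$ be a large absolute constant and put $\Lambda=\lceil c'\log n\rceil$, with $c'$ chosen after $c$.

- A quantity is *moderate* if it has a known bound $(\Lambda/\varepsilon)^{O(1)}$. Finitely many such bounds occur, and we choose $c'$ so that $n$ times each is at most $2^\Lambda$.
- A procedure is *affordable* if, up to moderate factors, its expected number of pulses is at most $\sqrt n$ and their expected total strength is at most $n$.
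- A probability is *negligible* if it is $2^{-\Omega(c\Lambda)}$.

We disregard negligible events only in sums of $2^{O(\Lambda)}$ terms of size $2^{O(\Lambda)}$, with constants independent of $c$. Their total effect is below every tolerance used.

## 4 THE PRICE OF A THRESHOLD

### 4.1 One probe for all elements

A marginal that is often small at a sparse random set is almost always small at a denser one. This remains true after a few adversarial deletions.

**Lemma 1 (Domination).** *Let $\varphi$ be a nonincreasing function on subsets of $W$, with $\Pr[\varphi(W_p)\le w]\ge1/2$. Then*
$$\Pr\big[\varphi(W_q\setminus T)>w\text{ for some }|T|\le k\big]\le2^{k-\lfloor q/(2p)\rfloor}.$$

Represent a subset of $W$ by one qubit per element. A *probe* with parameters $p\le1/2$ and $a$ acts as follows.

1. Give each element an ancilla. If the element is present, rotate its ancilla from $|0\rangle$ to $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$.
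2. Apply one pulse of resolution $a$ for $h$ to the ancilla register.
3. Undo the rotations, remove every element whose ancilla is $1$, and discard the ancillas.

Write $\mathcal P^*$ for the action of this channel on observables.

**Lemma 2 (Probe).**

*(a) On diagonal observables, $\mathcal P^*$ is a Markov kernel that moves $S$ to a subset of $S$. It removes each $i\in S$ with probability*
$$2p(1-p)\,\mathbb E\min\{1,|\partial_ih(S_p)|/a\}.$$

*(b) If $|\partial_ih|\le\tau$ everywhere, a probe changes the reduced state of qubit $i$ by at most $2\sqrt p\,\tau/a$ in trace norm.*

**Corollary 3 (Quantile test).** *Let $0<\zeta\le1$. With $O(c\Lambda/(p\zeta)^2)$ pulses of resolution at least $\tau$, one can find $A\subseteq W$ such that, except with negligible probability, every $i\in W$ satisfies*
$$\Pr\big[|\partial_ih(W_p)|>\tau\big]\le\tfrac14\ \Longrightarrow\ i\in A\ \Longrightarrow\ \Pr\big[|\partial_ih(W_p)|>(1+\zeta)\tau\big]\le\tfrac12 .$$

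### 4.2 Filtering by repeated probes

The quantile test sees marginals at a random set, and this set may be expensive. The next theorem first shrinks the ground set so that its random subsets are cheap.

**Theorem 4 (Zeno filter).** *Let $h$ be a polymatroid on $W$, with $|W|=m\le n$. Suppose that $h(W)$, $\tau$, $1/(n\tau)$ and $1/q$ are moderate. An affordable procedure returns $D\subseteq W$ such that*
$$\Pr(i\in D)\ge\tfrac12\ \text{ whenever }h(\{i\})\le\tau,\qquad \mathbb Eh(D_q)=O\big(\Lambda^{5/2}\sqrt q\,\tau m\big).$$

*Idea.* Rotate every qubit from absent to present, and probe at about $\sqrt m$ Poisson times. Cheap elements barely notice the probes. Expensive elements are removed before enough of them gather to hide one another. The potential may ignore $t$ elements at a penalty proportional to $2^t$. Proof in Appendix A.3.

**Corollary 5 (Thresholding all marginals).** *Let $h,\tau$ be as above, and let $1/\zeta\ge1$ be moderate. An affordable procedure returns $A,J\subseteq W$ with $\mathbb E[h(J)+\tau|J|]\le\zeta\tau m$ and, except with negligible probability,*
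$$\{i:\partial_ih(\varnothing)\le\tau\}\ \subseteq\ A\ \subseteq\ \{i:\partial_ih(J)\le(1+\zeta)\tau\}.$$

*Remark 6 (Why the canonical direction is too expensive).* For $\beta\in\{0,1\}^n$, let $h(\{i\})=1-\beta_i/2$ and let $h=1$ on all larger sets. This defines a polymatroid whose evaluation reads at most one bit of $\beta$. Its Shapley values are $-\beta_i/(2n-2)$ plus a term depending only on $|\beta|$. If $\beta$ ranges over an exponentially large constant-weight code of linear distance, a small constant $\ell_1$ error identifies it. That takes $\Omega(n)$ quantum queries (Farhi et al., 1999). The same example shows that Corollary 5 fails if $J$ must be empty.

## 5 FROM THRESHOLDS TO A MINIMIZER

Given Section 4, the rest of the algorithm is classical. We first obtain a direction whose coordinates respect prescribed budgets. Elements that exhaust their budgets may be left out.

**Proposition 7 (Capped direction).** *Let $h$ be a polymatroid on $W$, let $z\in[0,1]^W$, and let $u_i\ge1/n$. Suppose that $h(W)$, $u(W)$, $1/\zeta$ and the number of tie blocks of $z$ are moderate. An affordable procedure returns $C\subseteq W$ and $0\le g\le u$, with $g_i=u_i$ for $i\notin C$, such that*
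$$\mathbb E\,\widehat h(z\mathbf 1_C)\le\mathbb E\langle g,z\rangle+\zeta,\qquad \mathbb Eg(S)\le h(S)+\zeta\quad\text{for every }S\subseteq W.$$
*Here $z\mathbf 1_C$ is $z$ with the coordinates outside $C$ set to zero.*

*Idea.* Each waiting element pays a fixed fee per round and makes a random offer with tail proportional to $1/x$. It is admitted when the offer covers its marginal. Its expected cost then nearly equals its fee, so its waiting time estimates its share of $h$. Proof in Appendix A.5.

To remove monotonicity we split the ties. Put $L=\lceil1/\varepsilon\rceil$. Draw $\omega=(r,R)$, with $r$ uniform in $\{1,\dots,L\}$ and $R$ a uniform subset of $[n]$, and define
$$\widetilde f(y)=\mathbb Ef(y+r\mathbf 1_R).$$
Fix $y\in\mathbb Z^n$ with a moderate number of tie blocks. The *pieces* are the tie blocks of $y+(r-\frac12)\mathbf 1_R$. Each lies inside $R$ or outside $R$. For a piece $B$, let $P_B$ be the union of the higher pieces, and set
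$$F_B(U)=F(U\mid P_B),\qquad G_\omega(z)=\sum_B\widehat{F_B}(z_B),\qquad G=\mathbb EG_\omega .$$

**Lemma 8 (Split ties).**

*(a) For every $U$, we have $\widetilde f(y+\mathbf 1_U)-\widetilde f(y)-2/L\le G(\mathbf 1_U)\le F(U)$.*

*(b) An affordable procedure finds, except with negligible probability, a vector $v\ge0$ with $v([n])$ moderate and the following property. For all but a negligible fraction of $\omega$, the function $F_B+v$ is nondecreasing for every piece inside $R$, and $F_B-v$ is nonincreasing for every other piece.*

*(c) There is a moderate $\kappa$ such that, for every fixed $z\in[0,1]^n$ and every random $Z\in[0,1]^n$, possibly dependent on $\omega$,*
$$G(z)\le\mathbb EG_\omega(Z)+\kappa\max_i\mathbb E|Z_i-z_i|+\varepsilon.$$

Part (b) lets us apply Proposition 7 to each piece. Part (c) says that leaving elements out is harmless if each one is left out rarely. We enforce this by raising the budgets of elements that are left out often.

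**Proposition 9 (One descent step).** *An affordable procedure returns $U$ with $\mathbb EG(\mathbf 1_U)\le F^\star+O(\varepsilon)$.*

The algorithm starts at $y=0$ and repeats the update $y\leftarrow y+\mathbf 1_U$ for $L^2$ steps, as in discrete convex descent (Murota, 2003). It then rounds $y/L^2$ at a uniform threshold. It remains to pay for the pulses.

**Lemma 10 (Pulses from queries).** *A pulse of resolution $a\ge2^{-\Lambda}$ can be implemented with negligible error using, in expectation, $(1+\sigma/a)\Lambda^{O(1)}$ coherent evaluations or $O_b(1+1/a)\Lambda^{O(1)}$ coherent duels.*

**Theorem 11 (Quantum submodular minimization).** *For $n\ge2$, $0<\varepsilon\le1/2$ and $\sigma\in[0,1]$, a quantum algorithm returns $\widehat S$ with $\mathbb EF(\widehat S)\le F^\star+\varepsilon$, using on every path at most*
$$(\sqrt n+\sigma n)\,\mathrm{poly}(\log n,1/\varepsilon)$$
*coherent evaluations with noise $\sigma$. The same guarantee holds with $O_b(n)\,\mathrm{poly}(\log n,1/\varepsilon)$ coherent duels.*

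## 6 THE LIMIT IN DIMENSION AND NOISE

Both terms in Theorem 11 are necessary.

**Theorem 12 (Lower bounds).** *For $0<\varepsilon\le1/30$, a quantum algorithm with expected excess at most $\varepsilon$ on every instance needs $\Omega(\sqrt n+\sigma n/\varepsilon)$ coherent evaluations, or $\Omega(n/(b\varepsilon))$ coherent duels. A classical algorithm needs the squares of these quantities.*

*Idea.* Group testing forces the first term, by the argument of Ambainis & Montanaro (2014). Modular functions force the second, by the hybrid argument of Bennett et al. (1997). Proof in Appendix A.9.

## 7 CONCLUSION

At fixed accuracy, the quantum query complexity of bounded submodular minimization is $\widetilde\Theta(\sqrt n+\sigma n)$ for values and $\widetilde\Theta(n)$ for duels. Ties reduce the problem to a few threshold questions. A Zeno filter answers each of them without reconstructing a canonical direction. The optimal dependence on $\varepsilon$ remains open in both models.

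## A PROOFS

### A.1 DOMINATION (LEMMA 1)

The union of $\lfloor q/(2p)\rfloor$ independent copies of $W_p$ can be coupled to lie inside $W_{q/2}$. Hence $\Pr[\varphi(W_{q/2})>w]\le2^{-\lfloor q/(2p)\rfloor}$.

Now generate $W_{q/2}$ by keeping each element of $W_q$ with probability $1/2$. If a set $T$ as in the statement exists, the result avoids $T$ with probability at least $2^{-k}$. In that case $\varphi(W_{q/2})>w$. □

### A.2 THE PROBE AND THE QUANTILE TEST (LEMMA 2 AND COROLLARY 3)

Fix $\xi$ and the final ancilla set $U$. The corresponding Kraus operator sends $|S\rangle$ to a multiple of $|S\setminus U\rangle$ if $U\subseteq S$, and to zero otherwise. This map on sets is injective, so diagonal observables stay diagonal.

On input $S\ni i$, the pulse multiplies the off-diagonal entry of ancilla $i$ by $1-\theta$, where $\theta=\mathbb E\min\{1,|\partial_ih(S_p)|/a\}$. The probability of finding this ancilla orthogonal to its prepared state is $2p(1-p)\theta$. This proves (a).

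For (b), let $O$ be an observable of norm one on qubit $i$. Let $V$ be the isometry of step 1, and let $O'$ be $O$ pulled back through step 3, with removal implemented by a controlled NOT. Then $O'$ acts only on qubit $i$ and its ancilla, and $V^*O'V=O$. Let $\Pi$ project that ancilla onto $|1\rangle$. The pulse changes $O'$ by
$$-\Theta\,\big[\Pi O'(1-\Pi)+(1-\Pi)O'\Pi\big],$$
where $\Theta=\min\{1,|\partial_ih|/a\}$ is diagonal on the other ancillas. Since $\|\Theta\|\le\tau/a$ and $\|\Pi V\|\le\sqrt p$, we get $\|\mathcal P^*O-O\|\le2\sqrt p\,\tau/a$. Duality gives (b).

For the corollary, put $Z_i=|\partial_ih(W_p)|$. The number
$$\frac{\mathbb E\min\{Z_i,(1+\zeta)\tau\}-\mathbb E\min\{Z_i,\tau\}}{\zeta\tau}$$
lies between $\Pr[Z_i>(1+\zeta)\tau]$ and $\Pr[Z_i>\tau]$. Probe and measure fresh copies of $|W\rangle$ at resolutions $\tau$ and $(1+\zeta)\tau$. By (a) and Hoeffding's inequality, the stated number of probes estimates all these numbers with error below $1/8$. Accept $i$ if its estimate is at most $3/8$. □

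### A.3 THE ZENO FILTER (THEOREM 4)

Assume $m\ge1$ and set
$$k=\Lambda+1,\quad p=\frac q{c\Lambda},\quad \ell=\Big\lceil\frac{c\Lambda}p\Big\rceil,\quad \nu=(2k+2)\sqrt m,\quad a=12\,\nu\ell\sqrt p\,\tau .$$
Thus $\tau\le a=O(\Lambda^{5/2}\sqrt{m/q}\,\tau)$. A *cleaning* $\mathcal C$ consists of $\ell$ consecutive probes.

Start in $|\varnothing\rangle$ and evolve for time $\pi/2$ under the Hamiltonian $K$, the sum of the $m$ bit-flip operators. Apply a cleaning at each point of a Poisson process of rate $\nu$, and once more at the end. Measure to obtain $D$.

*Step 1, cost and cheap elements.* The expected number of probes is at most $3\nu\ell$, and their expected strength is at most $1/(4\sqrt p\,\tau)$. So the procedure is affordable.

Without probes, each qubit ends in $|1\rangle$. If $h(\{i\})\le\tau$, then $0\le\partial_ih\le\tau$ everywhere. The evolution acts on each qubit separately, so Lemma 2(b) gives
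$$\Pr(i\notin D)\le3\nu\ell\cdot2\sqrt p\,\tau/a=\tfrac12.$$

*Step 2, the potential.* For $X\subseteq W$ define
$$\phi(X)=\min_{T\subseteq X}\big\{h(X\setminus T)+a(2^{|T|}-1)\big\},$$
and let $T_X$ be a minimizer. The function $\phi$ is nondecreasing, and $0\le\phi\le h\le2^\Lambda a$. Comparing $T_X$ with $\varnothing$ and with $T_X-j$ gives
$$|T_X|\le k,\qquad \partial_jh(X\setminus T_X)\ge a\quad(j\in T_X).\tag{1}$$
For $i\in X$ put $\Delta_i=\phi(X)-\phi(X-i)$. Using $T_{X-i}+i$ and $T_{X-i}$ as candidates for $X$ gives
$$0\le\Delta_i\le\min\big\{a2^{|T_{X-i}|},\ \partial_ih(X\setminus T_{X-i})\big\}.\tag{2}$$
Let $R=W_q$ be independent of the algorithm. We track the diagonal observable $\Phi(S)=\mathbb E_R\,\phi(S\cap R)$.

*Step 3, heavy elements.* Fix $S$ and write $X=S\cap R$. Let $w_i$ be a median of $\partial_ih(S_p)$, and put $H=\{i\in S:w_i\ge a\}$. Call $R$ *typical for $S$* if
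$$\partial_ih(X\setminus T)\le w_i\quad\text{for all }i\in S\text{ and }|T|\le k+1 .$$
By Lemma 1, this fails with negligible probability. For typical $R$, (1) shows that $T_X$ and every $T_{X-i}$ lie in $H$, and (2) gives $\Delta_i\le w_i$.

Put $\Gamma=\phi(X)-h(X\setminus H)$. We claim that
$$a(2^{|T_X|}-1)\le\Gamma,\qquad\sum_{i\in X\cap H}\Delta_i\le(2k+1)\Gamma.\tag{3}$$
The first bound holds because $h(X\setminus T_X)\ge h(X\setminus H)$. For $i\in X\cap H$ we also have $\phi(X-i)\ge h(X\setminus H)$, so $\Delta_i\le\Gamma$. The elements of $T_X$ therefore contribute at most $k\Gamma$ to the sum.

Add the other elements of $X\cap H$ to $X\setminus H$ in uniformly random order. The increments of $h$ are nonnegative and sum to $h(X\setminus T_X)-h(X\setminus H)\le\Gamma$. With probability at least $1/(k+1)$, no element of $T_{X-i}$ is present when $i$ arrives. Its increment is then at least $\Delta_i$, by (2). These elements thus contribute at most $(k+1)\Gamma$, which proves (3).

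*Step 4, the effect of a cleaning.* During a cleaning the set only shrinks, so marginals only grow. While $i$ is present, each probe removes it with probability at least $\frac p2\min\{1,w_i/a\}$. Hence a cleaning removes all of $H$ except with negligible probability. It removes each $i\in S\setminus H$ with probability at least $w_i/(2a)$.

Let $R$ be typical, and suppose the cleaning removes $H$ together with a set $U\subseteq X\setminus H$. The remaining part $X'$ of $X$ satisfies
$$\phi(X')\le h(X')\le h(X\setminus H)-\sum_{i\in U}\partial_ih(X\setminus H)\le h(X\setminus H)-\sum_{i\in U}\Delta_i .$$
The last step uses (2) and $T_{X-i}\subseteq H$. Up to a negligible term, therefore,
$$\mathbb E\phi(X')-\phi(X)\le-\Gamma-\frac1{2a}\sum_{i\in X\setminus H}\Delta_i^2.\tag{4}$$

*Step 5, the effect of the rotation.* Fix any $R$. The commutator $\mathrm i[K,\phi(\cdot\cap R)]$ has an entry of modulus $\Delta_i$ between $S$ and $S-i$ for each $i\in S\cap R$, and no other nonzero entries. For a vector $\psi$, use
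$$2\Delta_i|\psi(S)||\psi(S-i)|\le\lambda|\psi(S-i)|^2+\frac{\Delta_i^2}\lambda|\psi(S)|^2,\qquad\lambda=\frac{2a}\nu+\frac{\Delta_i}{\sqrt m}.$$
By the first bound in (2), the commutator is dominated by the diagonal operator whose entry at $S$ is
$$|R|\Big(\frac{2a}\nu+\frac{a2^{|T_X|}}{\sqrt m}\Big)+\sum_{i\in X}\min\Big\{\frac{\nu\Delta_i^2}{2a},\ \sqrt m\,\Delta_i\Big\}.$$
If $R$ is typical for $S$, then (3) and $|R|\le m$ bound this entry by
$$\frac{2a|R|}{\sqrt m}+\nu\Gamma+\frac\nu{2a}\sum_{i\in X\setminus H}\Delta_i^2.\tag{5}$$

*Step 6, the balance.* Averaged over the Poisson times, the state obeys $\dot\rho=-\mathrm i[K,\rho]+\nu(\mathcal C\rho-\rho)$. Add $\nu$ times (4) to (5), and average over $R$ separately for each $S$. Up to a negligible term,
$$\mathrm i[K,\Phi]+\nu(\mathcal C^*\Phi-\Phi)\preceq2aq\sqrt m\cdot I.$$
Since $\Phi(\varnothing)=0$, the expectation of $\Phi$ at time $\pi/2$ is $O(aq\sqrt m)=O(\Lambda^{5/2}\sqrt q\,\tau m)$. Outside negligible events, the last cleaning gives $h(D\cap R)\le h(X\setminus H)\le\phi(X)$. □

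### A.4 THRESHOLDING (COROLLARY 5)

Let $D$ be the union of $\lceil c\Lambda\rceil$ independent outputs of the filter, and put $J=D_q$. Except with negligible probability, $D$ contains every $i$ with $h(\{i\})\le\tau$. Subadditivity gives $\mathbb Eh(J)=O(\Lambda^{7/2}\sqrt q\,\tau m)$, and $\mathbb E|J|\le qm$. Take $q$ to be a small constant times $\zeta^2/\Lambda^7$.

Obtain $A$ by applying Corollary 3 to the ground set $D$, with $p=q/(c\Lambda)$, independently of $J$. Elements with $h(\{i\})\le\tau$ pass the test. Lemma 1 gives $\partial_ih(J)\le(1+\zeta)\tau$ for every accepted element, except with negligible probability. □

### A.5 THE CAPPED DIRECTION (PROPOSITION 7)

Let $M\ge\max\{1,h(W),u(W)\}$ be moderate, and let $1/\gamma\ge1$ be moderate. We first ignore $z$ and construct $C,g$ with
$$\mathbb Eh(C)\le\mathbb Eg(W)+O(\gamma M),\qquad\mathbb Eg(S)\le\mathbb Eh(S\cap C)+O(\gamma M)\quad\text{for all }S.\tag{6}$$

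*Step 1, the procedure.* Put $N=\lceil\Lambda^2/\gamma^2\rceil$ and $\beta_i=u_i/N$. Start with $C=\varnothing$ and $g=0$, and run $N$ rounds.

In a round, each $i\notin C$ adds $\beta_i$ to $g_i$ and draws an independent uniform $U_i\in(0,1]$. Its offer $\tau_i$ is $\min\{\beta_i/U_i,M\}$, rounded up to the grid $\{(1+\gamma)^s/(nN):s=0,1,\dots\}$. This is the law used in priority sampling (Duffield et al., 2007). There are $O(\Lambda/\gamma)$ possible offers, and for $0<x\le M$,
$$\min\{1,\beta_i/x\}\le\Pr(\tau_i\ge x)\le(1+\gamma)\beta_i/x,\qquad\mathbb E\tau_i=O(\Lambda)\beta_i.\tag{7}$$

For each possible offer $\tau$, apply Corollary 5 to $h(\cdot\mid C)$ on $\{i\notin C:\tau_i=\tau\}$, with threshold $\tau$ and accuracy $\gamma^2/\Lambda^2$. Call the outputs $A_\tau,J_\tau$. The next round starts from $C'=C\cup\bigcup_\tau(A_\tau\cup J_\tau)$.

The procedure is affordable, $0\le g\le u$, and $g_i=u_i$ outside the final $C$. These three facts hold even if $h$ is not a polymatroid.

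*Step 2, stable rounds.* Write $m_i=\partial_ih(C)$. Call a round *stable* for $i\notin C$ if $m_i>\beta_i$ and $\partial_ih(C')\ge m_i/(1+\gamma)$. An element with $m_i\le\beta_i$ is admitted at once. In every other unstable round its marginal falls by a factor $1+\gamma$. So each element has $O(\Lambda/\gamma)$ unstable rounds.

*Step 3, the second bound in (6).* Condition on $C$ and put $Q=\{i\notin C:m_i\le\tau_i\}\subseteq C'$. Monotonicity and submodularity give
$$h(S\cap C')-h(S\cap C)\ge\sum_{i\in S\cap Q}\partial_ih(C\cup Q).$$
The marginal $\partial_ih(C\cup Q)$ is independent of $\tau_i$ and is at least $\partial_ih(C')$. By (7), the expectation of the right side is at least
$$\sum_{i\in S\setminus C}\frac{\beta_i}{1+\gamma}\Pr(\text{the round is stable for }i).$$
Sum over rounds. The fees paid in unstable rounds total $O(\Lambda M/(\gamma N))=O(\gamma M)$, which proves the bound.

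*Step 4, the first bound in (6).* Again condition on $C$. For a fixed set $J$, let $x_{i,\tau}(J)$ equal $\partial_ih(C\cup J)$ if this is at most $(1+\gamma)\tau$, and zero otherwise. Put
$$X_\tau(J)=\sum_{i\notin C}\mathbf 1\{\tau_i=\tau\}\,x_{i,\tau}(J),\qquad\mu_\tau(J)=\sum_{i\notin C}\Pr(\tau_i=\tau)\,x_{i,\tau}(J).$$
Submodularity and Corollary 5 give
$$h(C')-h(C)\le\sum_\tau\big[h(J_\tau\mid C)+X_\tau(J_\tau)\big].$$

The set $J_\tau$ depends on the offers. We control this dependence by sample compression (Littlestone & Warmuth, 1986). For fixed $J$, the terms of $X_\tau(J)$ are independent and lie in $[0,2\tau]$. Put $Y_J=X_\tau(J)-(1+\gamma)\mu_\tau(J)$ and $\lambda=\gamma/(2\tau)$. Since $e^t\le1+(1+\gamma)t$ on $[0,\gamma]$, we have $\mathbb Ee^{\lambda Y_J}\le1$. Jensen's inequality then yields
$$\mathbb E\big[\lambda Y_{J_\tau}-c\Lambda|J_\tau|\big]\le\log\sum_Je^{-c\Lambda|J|}\,\mathbb Ee^{\lambda Y_J}\le ne^{-c\Lambda}.$$
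So $\mathbb EY_{J_\tau}\le(2c\Lambda/\gamma)\,\tau\,\mathbb E|J_\tau|$, up to a negligible term. By Corollary 5 and (7),
$$\sum_\tau\mathbb E\big[h(J_\tau\mid C)+\tau|J_\tau|\big]\le\frac{\gamma^2}{\Lambda^2}\sum_{i\notin C}\mathbb E\tau_i=O\Big(\frac{\gamma^2M}{\Lambda N}\Big).$$
Consequently
$$\mathbb E[h(C')-h(C)]\le(1+\gamma)\,\mathbb E\sum_\tau\mu_\tau(J_\tau)+O(\gamma M/N).$$

If the round is stable for $i$, every $\partial_ih(C\cup J_\tau)$ lies in $[m_i/(1+\gamma),m_i]$. The contribution of $i$ to $\sum_\tau\mu_\tau(J_\tau)$ is then at most
$$m_i\Pr\big(\tau_i\ge m_i/(1+\gamma)^2\big)\le(1+\gamma)^3\beta_i.$$
In an unstable round it is at most $2\mathbb E\tau_i=O(\Lambda)\beta_i$. All unstable rounds together thus contribute $O(\Lambda^2M/(\gamma N))=O(\gamma M)$. Summing over rounds proves (6).

*Step 5, several tie blocks.* Let the blocks of $z$ have levels $\lambda_1>\lambda_2>\cdots$. Run the procedure on each block in this order, with the function $h(\cdot\mid C_{<j})$, where $C_{<j}$ is the set already admitted. Let $C_j$ be the output on block $j$, and let $C$ be their union. Then
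$$\widehat h(z\mathbf 1_C)=\sum_j\lambda_j\,h(C_j\mid C_{<j}),\qquad\sum_jh(S\cap C_j\mid C_{<j})\le h(S).$$
Sum (6) over the blocks, with $\gamma$ small enough that the total error is at most $\zeta$. □

### A.6 SPLIT TIES (LEMMA 8)

**Part (a).** Diminishing returns gives $\sum_BF_B(U\cap B)\le F(U)$, which is the second inequality.

For the first, put $x=y+r\mathbf 1_R$. Take a tie block of $x$, let $P$ be the union of the higher blocks, and put $h=F(\cdot\mid P)$. The block consists of a piece $B^0$ outside $R$, followed by a piece $B^1$ inside $R$. Either may be empty. Write $U^e=U\cap B^e$.

Since $x$ is integral, one order sorts both $x$ and $x+\mathbf 1_U$. The block therefore contributes $h(U^0\cup U^1)$ to $f(x+\mathbf 1_U)-f(x)$. It contributes $h(U^0)+h(U^1\mid B^0)$ to $G_\omega(\mathbf 1_U)$. By submodularity, the first contribution exceeds the second by at most
$$h(U^1)-h(U^1\mid B^0)\le h(B^1)-h(B^1\mid B^0).$$
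Summed over blocks, the right side is the jump at $t=r$ in the derivative of $t\mapsto f(y+t\mathbf 1_R)$. This function is convex, with slopes in $[-1,1]$. Its jumps sum to at most $2$, so their average over $r$ is at most $2/L$.

**Part (b).** For each block $W=\{i:y_i=j\}$, consider the two submodular functions on $W$ given by
$$h^+(U)=F(\{y>j\}\cup U),\qquad h^-(U)=F(\{y\ge j\}\setminus U).$$
Apply Corollary 3 to each, with $p=1/(c\Lambda)$, $\zeta=1$ and $\tau=2^s/n$ for $0\le s\le\lceil\log_2n\rceil$. Let $v_i^\pm$ be twice the least threshold at which $i$ is accepted, and put $v=v^++v^-$. With $Z_i=|\partial_ih^\pm(W_p)|$, the test and Markov's inequality give
$$\Pr(Z_i>v_i^\pm)\le\tfrac12,\qquad v_i^\pm\le2/n+16\,\mathbb EZ_i.$$

For every $S$, submodularity and the range bound imply
$$\sum_{i\in S}(\partial_ih^\pm(S))_+\le1,\qquad\sum_{i\notin S}(\partial_ih^\pm(S))_-\le1.$$
The marginal of $i$ is independent of whether $i\in W_p$. Hence $\sum_{i\in W}\mathbb EZ_i\le2/p$, and $v([n])$ is moderate. If the computed vector violates this bound, the algorithm stops and returns $\varnothing$.

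Put $M_j=\{y>j\}\cup(R\cap W)$. Lemma 1, applied to $\partial_ih^+$ and $\partial_ih^-$, gives $|\partial_iF(M_j)|\le v_i$ for all $i\in W$, except with negligible probability. For the piece $B=W\cap R$ we have $P_B\cup B\subseteq M_j$, so $\partial_iF_B\ge-v_i$. For $B=W\setminus R$ we have $P_B\supseteq M_j$, so $\partial_iF_B\le v_i$.

**Part (c).** Let $g^\omega$ be the greedy vector of $F$ for the order that sorts by $y+(r-\frac12)\mathbf 1_R$, then by $z$, then by index. On each piece it is a greedy vector of $F_B$ that is optimal for $z$. Thus
$$G_\omega(Z)\ge G_\omega(z)+\langle g^\omega,Z-z\rangle.$$

Fix $r$ and the membership $e\in\{0,1\}$ of $i$ in $R$. Adding other elements to $R$ only gives $i$ more predecessors. So $g_i^\omega$ is a nonincreasing function $\varphi_{i,r,e}$ of $R-i$. With $p=1/(c\Lambda)$, define
$$w_i=2\sum_{r,e}\Big(\mathbb E\big|\varphi_{i,r,e}([n]_p-i)\big|+\mathbb E\big|\varphi_{i,r,e}([n]_{1-p}-i)\big|\Big).$$
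Apply Markov's inequality and Lemma 1 to $\varphi_{i,r,e}$, and to its negative evaluated at complements. They give $|g_i^\omega|\le w_i$ for all $i$, except with negligible probability.

Under either density, each membership of $i$ has probability at least $p$, and $\|g^\omega\|_1\le2$ always. Therefore $\sum_iw_i\le8L/p$. Take $\kappa=8L/p$. □

### A.7 ONE DESCENT STEP (PROPOSITION 9)

Compute $v$ by Lemma 8(b) and condition on success. Put
$$V=v([n])+3,\qquad\eta=\frac\varepsilon{\kappa+V},\qquad M=\frac V\eta+V,$$
and fix a minimizer $S^\star$ of $F$.

*Step 1, a direction oracle.* Given a point $z$ and budgets $u$, draw a fresh $\omega$ and apply Proposition 7 to each piece $B$.

- If $B\subseteq R$, use $h_B=F_B+v$ and the point $z$. On $B$, set $d=g-v$ and $Z=z\mathbf 1_C$.
- Otherwise use $h_B(U)=F_B(B\setminus U)-F_B(B)+v(U)$ and the point $\mathbf 1-z$. On $B$, set $d=v-g$ and $Z=\mathbf 1-(\mathbf 1-z)\mathbf 1_C$.

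Each $h_B$ is a polymatroid, except with negligible probability. Let $\overline C$ be the set of all elements left out. Then $|d_i|\le u_i+v_i$, and $Z_i=z_i$ outside $\overline C$.

For a piece inside $R$, subtracting the two bounds of Proposition 7 gives
$$\mathbb E\widehat{F_B}(Z_B)-F_B(S^\star\cap B)\le\mathbb E\langle d_B,(z-\mathbf 1_{S^\star})_B\rangle+\mathbb Ev(\overline C\cap B)+2\zeta.$$
Complementation gives the same bound for the other pieces. Take $\zeta$ small enough, sum over pieces, and use $G(\mathbf 1_{S^\star})\le F^\star$. We obtain
$$\mathbb EG_\omega(Z)\le F^\star+\mathbb E\langle d,z-\mathbf 1_{S^\star}\rangle+\mathbb Ev(\overline C)+\varepsilon.\tag{8}$$
Moreover $u(\overline C)\le g([n])$ and $\sum_Bh_B(B)\le2+v([n])$. Proposition 7 with $S=B$ therefore gives
$$\mathbb Eu(\overline C)\le V.\tag{9}$$

*Step 2, rounded descent.* Run $N_1=\lceil\Lambda/\eta\rceil$ epochs of $N_2=\lceil(M/\varepsilon)^2\rceil$ steps. Each epoch has a probability vector $\pi$ and budgets $u_i=V\pi_i/\eta+1/n$, so $(u+v)([n])\le M$.

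An epoch starts at $x=0$. In each step, round $x$ down to multiples of $\varepsilon/M$ to obtain $z$, call the oracle, and update
$$x_i\leftarrow\Pi_{[0,1]}\Big(x_i-\frac{d_i}{(u_i+v_i)\sqrt{N_2}}\Big).$$
The rounding keeps the number of tie blocks moderate, so the whole run is affordable. The projected-gradient inequality in each coordinate bounds the epoch average of $\langle d,x-\mathbf 1_{S^\star}\rangle$ by $M/\sqrt{N_2}\le\varepsilon$. The average of $\langle d,z-\mathbf 1_{S^\star}\rangle$ is therefore at most $2\varepsilon$.

*Step 3, reweighting.* The budgets follow a multiplicative rule in the manner of Clarkson (1995). Start with uniform $\pi$. Let $\alpha_i$ be the fraction of steps of an epoch in which $i\in\overline C$. After the epoch, multiply $\pi_i$ by $e^{\alpha_i}$ and normalize. Since $e^t\le1+2t$ on $[0,1]$,
$$\max_i\sum_{\text{epochs}}\alpha_i\le\log n+2\sum_{\text{epochs}}\langle\pi,\alpha\rangle.$$
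By (9), $\mathbb E\langle\pi,\alpha\rangle\le\eta$. So the overall frequencies $\bar\alpha_i$ satisfy $\mathbb E\max_i\bar\alpha_i\le3\eta$.

Let $\delta_{t,i}$ be the probability that $i\in\overline C_t$ at step $t$, given the past, and let $\bar\delta_i$ be its average over all steps. The process
$$\exp\sum_{s\le t}\big(\delta_{s,i}/2-\mathbf 1\{i\in\overline C_s\}\big)$$
is a supermartingale. Summing over $i$ and applying Jensen's inequality gives
$$\mathbb E\max_i\bar\delta_i\le2\Big(3\eta+\frac{\log n}{N_1N_2}\Big)\le8\eta.\tag{10}$$

*Step 4, averaging.* Let $\bar z$ be the average of all query points, and condition on the whole run. For the analysis only, draw one new $\omega$ and repeat every oracle call with this same $\omega$, keeping its input $(z,u)$. Let $\overline Z$ be the average of the resulting points. Then $\mathbb E|\overline Z_i-\bar z_i|\le\bar\delta_i$.

By convexity, $\mathbb EG_\omega(\overline Z)$ is at most the average of the left sides of (8) over the realized inputs. Apply Lemma 8(c) to $\bar z$ and $\overline Z$, and then take the expectation over the run. Step 2, (8) and (10) give
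$$\mathbb EG(\bar z)\le F^\star+4\varepsilon+8\eta(\kappa+V)=F^\star+12\varepsilon.$$
Finally, $G$ is a Lovász extension, so threshold rounding of $\bar z$ gives the required $U$. □

### A.8 PULSES AND THE FULL ALGORITHM (LEMMA 10 AND THEOREM 11)

A unitary *block-encodes* $A$ if $A$ is its block on blank ancillas. We use two results of Gilyén et al. (2019), for a block-encoded Hermitian $A$ with $\|A\|\le1$.

- The unitary $e^{\mathrm itA}$ can be implemented within error $\delta$ with $O(|t|+\log(1/\delta))$ uses.
- If a real polynomial $P$ of degree $d$ satisfies $|P|\le1/2$ on $[-1,1]$, then $P(A)$ can be block-encoded with $O(d)$ uses.

**Evaluations.** Query once and keep the output $Y_0$ in superposition. Query again to get $Y$, rotate an ancilla to have amplitude $(Y-Y_0)/(2\sigma)$ on its blank state, and undo the second query. This block-encodes the diagonal operator $(F(S)-Y_0)/(2\sigma)$. Evolve under it for time $2\sigma\xi$ and apply $e^{\mathrm i\xi Y_0}$. The total phase is $e^{\mathrm i\xi F(S)}$. It does not depend on $Y_0$, so the first query can be undone. The cost is $O(\sigma|\xi|+\log(1/\delta))$. When $\sigma=0$, only the phase $e^{\mathrm i\xi Y_0}$ is needed.

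**Duels.** Query $(S,\varnothing)$, apply the sign $Y$, and undo the query. This block-encodes $\tanh(bF(S)/2)$. The degree-$d$ Taylor polynomial of $\operatorname{artanh}$ is bounded by $1+\log d$ on $[-1,1]$, and converges geometrically on $[-\tanh(b/2),\tanh(b/2)]$. Take $d=O_b(\log((1+|\xi|)/\delta))$, rescale the polynomial, and apply both results. This implements $e^{\mathrm i\xi F}$ with $O_b(1+|\xi|)$ queries, up to logarithmic factors.

In both cases $\Pr(|\xi|>t)=O(1/(at))$. Take $\delta$ negligible and skip the pulse if $|\xi|>1/(a\delta)$. The remaining values of $|\xi|$ contribute $O(\log(1/\delta)/a)$ in expectation. This proves Lemma 10.

**The outer loop.** Every iterate $y$ takes at most $L^2+1$ values, so the algorithm is affordable. By Lemma 8(a) and Proposition 9, each step changes $\widetilde f(y)$ by at most $F^\star+O(\varepsilon)$ in expectation. Also $|\widetilde f-f|\le L$ everywhere. By homogeneity, the final iterate satisfies
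$$\mathbb Ef(y/L^2)\le F^\star+O(\varepsilon)+2/L=F^\star+O(\varepsilon).$$
The point $y/L^2$ lies in $[0,1]^n$, and threshold rounding preserves its value.

Lemma 10 gives the stated query bounds in expectation. To enforce them on every path, return $\varnothing$ if the count would exceed $1/\varepsilon$ times its bound. By Markov's inequality this adds at most $\varepsilon$ to the excess. Rescaling $\varepsilon$ completes the proof. □

### A.9 LOWER BOUNDS (THEOREM 12)

Both families below are indexed by $A\subseteq[n]$. In each, the excess of $S$ is at least $10\varepsilon/n$ times its Hamming distance from $[n]\setminus A$. A successful algorithm thus errs on at most a tenth of the coordinates in expectation. Averaged over neighboring pairs $A,A'$, its output laws have total variation distance at least $4/5$. Its purified final states then also have average distance $\|\psi_A-\psi_{A'}\|$ at least $4/5$.

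**Exact values.** Take
$$F_A(S)=\tfrac23\,\mathbf 1\{S\cap A\ne\varnothing\}-\frac{|S|}{3n},$$
with the usual value oracle, which is valid at every noise level. Let $\Psi$ be the sum of $\|\psi_A-\psi_{A'}\|^2$ over the $n2^{n-1}$ neighboring pairs. It starts at zero and must reach $\Omega(n2^n)$.

Let $\psi_{A,S}$ be the component of $\psi_A$ that queries $S$. One query changes $\Psi$ by at most
$$4\sum_S\ \sum_{\{A,A'\}:\,F_A(S)\ne F_{A'}(S)}\|\psi_{A,S}\|\,\|\psi_{A',S}\|.$$
For fixed $S$, these pairs form disjoint stars with at most $n$ leaves, centered at the sets $A$ disjoint from $S$. The inner sum is at most $\frac{\sqrt n}2\sum_A\|\psi_{A,S}\|^2$. One query therefore changes $\Psi$ by at most $2\sqrt n\,2^n$, so $\Omega(\sqrt n)$ queries are needed. Classically, a query reveals one bit, while the output must carry $\Omega(n)$ bits of information about a uniform $A$.

**Noisy values and duels.** Take $F_A(S)=\frac{10\varepsilon}n(|S\cap A|-|S\setminus A|)$. Neighboring instances differ by $O(\varepsilon/n)$ on every set.

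For $\sigma>0$, put $s=2\sigma/3$ and let $\beta$ be the centered quadratic B-spline, supported on $[-3/2,3/2]$. At true value $x$, return $js$ with probability $\beta(x/s-j)$, for $j\in\mathbb Z$. This output has mean $x$ and lies within $\sigma$ of $x$. Since $\sqrt\beta$ is Lipschitz, the vector $\chi(x)$ of square roots of these probabilities is $O(1/\sigma)$-Lipschitz. For a duel, the corresponding vector is $O(b)$-Lipschitz in the gap.

Let the oracle be the reflection that exchanges $\chi$ with an orthogonal blank state. Neighboring oracles then differ in operator norm by $O(\theta)$, where $\theta=\varepsilon/(\sigma n)$ for values and $\theta=b\varepsilon/n$ for duels. After $T$ queries their states are within $O(T\theta)$, so $T=\Omega(1/\theta)$. Classically, the Hellinger affinity of neighboring transcripts is at least $1-O(T\theta^2)$, so $T=\Omega(1/\theta^2)$. □
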